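# Sharp square-root error bounds and rank-one generated hyperbolicity cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for symmetric cones rest on a square-root estimate for the distance to a face. We ask which cones satisfy this estimate with constant one, the least possible value, in the order-unit norms of all their interior points. We prove that they are exactly the duals of rank-one generated hyperbolicity cones. No smoothness, homogeneity or semialgebraicity is assumed. Along the way, we show that a form which bounds a convex cone and is affine along its extreme rays must be hyperbolic. As applications, we characterize symmetric cones by two error bounds and exhibit a projectionally exposed cone with no universal amenability constant.

**Keywords:** error bounds, facial residual functions, amenable cones, hyperbolic polynomials, symmetric cones.

## 1 Introduction

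We are concerned with the basic estimate behind error bounds for the problem
$$\text{find } x\in(L+a)\cap K,$$
where $L$ is a subspace and $K$ is a closed convex cone. A step of facial reduction replaces $K$ by $K\cap z^\perp$ for some $z\in K^*$. One then needs to know how far $x\in K$ can be from this face when $\langle x,z\rangle$ is small. Extending work of Sturm [23], Lourenço [19, Theorem 35] computed facial residual functions for symmetric cones. His result contains the following.

**Theorem (Square-root bound).** *If $K$ is symmetric and $z\in K^*$, there is $\kappa$ such that $\operatorname{dist}(x,K\cap z^\perp)\le\kappa\sqrt{\|x\|\langle x,z\rangle}$ for all $x\in K$.*

The constant depends on the norm, so by itself it says little about $K$. Two other parts of [19] suggest how to make it intrinsic. Remark 10 there asks for amenability constants that depend only on the cone. Section 2.5 there measures infeasibility by a generalized eigenvalue function attached to an interior point $e$. That function measures distance in the norm
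$$\|x\|_e=\min\{t\ge0: te\pm x\in K\},$$
and a general cone has no preferred $e$. We therefore ask for which cones
$$\operatorname{dist}_e(x,K\cap z^\perp)^2\le\|x\|_e\,\frac{\langle x,z\rangle}{\langle e,z\rangle}\tag{1}$$
holds for all $x\in K$, all $e\in\operatorname{int}K$ and all $z$ spanning an extreme ray of $K^*$. We will see that no cone allows a smaller constant, and that no constant independent of $e$ exists when $z$ is not extreme.

Facial residual functions have since been found for the exponential cone [17], $p$-cones [18] and power cones [16]. For recent work on semidefinite and other standard cones, see [7, 21]. These results start from a cone and derive a bound. We know of no earlier result that recovers the algebraic structure of a cone from such a bound.

Rank-one generated cones were studied by Hildebrand [11] and by Blekherman, Sinn and Velasco [3] in the spectrahedral case. Ito and Lourenço [12] extended the notion to hyperbolicity cones. In those works, the determinant or hyperbolic polynomial is part of the data.

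### 1.1 The contributions of this work

1. We prove that (1) holds if and only if $K^*$ is a rank-one generated hyperbolicity cone (Theorem 15). Besides symmetric cones, this covers cones that are not even facially exposed (Example 16).
2. We prove that a form which is positive inside a proper cone, vanishes on its boundary and is affine along its extreme rays is hyperbolic (Theorem 14). The closest result we know is that of Kummer and Sinn [13] on secant varieties of certain real curves.
3. We prove that $K$ is symmetric if and only if it satisfies (1) and has one amenability constant for all faces and all norms $\|\cdot\|_e$ (Theorem 17). This yields a negative answer to the question in [19, Remark 10]. For earlier ways of recognizing such cones from their faces, see [2, 14].

Section 2 collects the tools. Section 3 proves (1) for duals of rank-one generated cones. Section 4 constructs a polynomial from (1), and Section 5 shows that it is hyperbolic. Section 6 treats symmetric cones, and Section 7 lists open problems.

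## 2 Preliminaries

### 2.1 Basic definitions and assumptions

A cone is *proper* if it is closed, convex and pointed, with nonempty interior.

**Assumption 1.** $K\subseteq\mathbb R^n$ is a proper cone.

We write $x\le y$ if $y-x\in K$, and $\operatorname{dist}_e$ for distance in $\|\cdot\|_e$. Thus
$$\operatorname{dist}_e(x,K)=\min\{\epsilon\ge0:x+\epsilon e\in K\}.$$
For a proper cone $C$, let $X(C)$ be the set of nonzero vectors on its extreme rays. We use Milman's theorem in the following form: if a union of rays generates $C$ as a closed convex cone, its closure contains $X(C)$.

A *Lorentz cone* is a cone linearly isomorphic to $\{(\tau,u,h):\tau,h\ge0,\ \tau h\ge|u|^2\}$. The quadrant is included.

If $D$ is a symmetric multilinear form, $D[z_1,\dots,z_j]$ is the form obtained by fixing $j$ arguments, and $y^j$ stands for $j$ copies of $y$. Linear forms are identified with vectors. The radical of a symmetric bilinear form $Q$ is $\operatorname{rad}Q$.

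### 2.2 Hyperbolic polynomials

A real form $p$ is *hyperbolic* with respect to $d$ if $p(d)>0$ and $t\mapsto p(y+td)$ has only real roots for every real $y$. Its *hyperbolicity cone* $C$ is the closure of the component of $\{p\neq0\}$ containing $d$. The *rank* of $y$ is the degree of $t\mapsto p(d+ty)$. Hyperbolicity, the cone and the rank are unchanged if $d$ is replaced by another interior point of $C$; see [22].

A proper cone $C$ is a *rank-one generated (ROG) hyperbolicity cone* if, for some such $p$, every $z\in X(C)$ has rank one. Equivalently, $\partial_z^2p=0$ for all $z\in X(C)$.

**Theorem 1** (Helton–Vinnikov [10], in the form given in [15]). *Let $p$ be hyperbolic of degree $r$ with cone $C$. Let $U$ be a subspace of dimension at most three containing some $c\in\operatorname{int}C$. There is a linear map $M$ from $U$ to the real symmetric $r\times r$ matrices with $M(c)=I$ and $p=p(c)\det M$ on $U$. In particular, $C\cap U=\{u\in U:M(u)\succeq0\}$.*

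**Theorem 2** (Brändén [5, Theorem 5.6]). *Let $P\in\mathbb R[t_1,\dots,t_N]$ be nonzero and affine in each variable. Then $P$ has no zero with all $\operatorname{Im}t_i>0$ if and only if $\partial_iP\,\partial_jP-P\,\partial_i\partial_jP\ge0$ on $\mathbb R^N$ for all $i,j$.*

### 2.3 Generic points

We write $\operatorname{Zar}S$ for the complex Zariski closure of $S$. A *cell* is a connected semialgebraic analytic submanifold. Every semialgebraic set is a finite union of cells, and the Zariski closure of a cell is irreducible of the same dimension [4].

Field automorphisms of $\mathbb C$ act on vectors coordinatewise and map algebraic sets to algebraic sets. The letters $k,k_1$ denote countable algebraically closed subfields of $\mathbb C$. Let $W$ be an irreducible variety defined over $k$. A point of $W$ is *$k$-generic* if every polynomial over $k$ vanishing there vanishes on $W$. We use three standard facts.

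- **(G1)** Any two $k$-generic points of $W$ are related by an element of $\operatorname{Aut}(\mathbb C/k)$.
- **(G2)** A Zariski dense semialgebraic subset of $W$ contains $k$-generic points. If the subset is a cell, they are dense in it.
- **(G3)** If the complex conjugate $\overline W$ is also defined over $k$, then $(z,\bar z)$ is $k$-generic in $W\times\overline W$ for some $z\in W$.

For (G1), extend the isomorphism between the fields generated by the two points. For (G2) and (G3), there are countably many polynomials to avoid, and each vanishes on a null set. In (G3) this holds because $\{(z,\bar z)\}$ is, near a smooth point, totally real of maximal dimension in $W\times\overline W$.

A *$k$-generic zero* of $p\in k[y_1,\dots,y_n]$ is a $k$-generic point of a component of $\{p=0\}$. Equivalently, it is a zero of transcendence degree $n-1$ over $k$.

## 3 The square-root constant

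**Definition 3.** For nonzero $z\in K^*$, let $s(K,z)\in[0,\infty]$ be the least $\kappa$ such that
$$\operatorname{dist}_e(x,K\cap z^\perp)\le\kappa\sqrt{\|x\|_e\langle x,z\rangle/\langle e,z\rangle}\qquad(x\in K,\ e\in\operatorname{int}K).$$
The *square-root constant* of $K$ is $s(K)=\sup_{z\in X(K^*)}s(K,z)$.

This is a linear invariant of $K$. Pairing with $z$ shows that $\operatorname{dist}_e(e,z^\perp)=1$, so $s(K,z)\ge1$. Hence (1) says that $s(K)=1$.

Suppose that (1) holds and $\langle e,z\rangle=1$. If $\operatorname{dist}_e(x,K)\le\epsilon$ and $\langle x,z\rangle\le\epsilon$, then applying (1) to $x+\epsilon e$ gives
$$\operatorname{dist}_e(x,K\cap z^\perp)\le3\epsilon+\sqrt{2\epsilon\|x\|_e}.$$
This is a facial residual function of the shape found in [19], with absolute constants.

**Lemma 4.** *Suppose $s(K,z)\le\kappa<\infty$. Let $E$ be a face of $K$, let $a,b\in E$ satisfy $\langle a,z\rangle=\langle b,z\rangle=1$, and let $0<t<1$. Put $x=t^2a$ and $e=t^2a+(1-t^2)b$. There is $h\in E\cap z^\perp$ with $\kappa te\pm(x-h)\in E$.*

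*Proof.* Fix $d\in\operatorname{int}K$. Applying Definition 3 to $x$ and $e+\delta d$ gives $h_\delta\in K\cap z^\perp$ with $\pm(x-h_\delta)\le\kappa t(e+\delta d)$. The $h_\delta$ stay bounded as $\delta\downarrow0$; let $h$ be a limit point. The two vectors $\kappa te\pm(x-h)\in K$ have their sum in $E$, so both lie in $E$. Also $0\le h\le x+\kappa te$, so $h\in E$. ∎

**Lemma 5.** *Suppose $s(K,z)<\infty$. Let $E$ be a face on which $z$ does not vanish identically, and let $H=E\cap z^\perp$. Then $E+\operatorname{span}H$ contains every $w\in\operatorname{span}E$ with $\langle w,z\rangle>0$. Consequently:*

*(i) every functional on $\operatorname{span}E$ that is nonnegative on $E$ and zero on $H$ is a nonnegative multiple of $z$;*

*(ii) if $H=\{0\}$, then $E$ is a ray.*

*Proof.* Let $A=\{w\in E+\operatorname{span}H:\langle w,z\rangle=1\}$. Apply Lemma 4 with $\kappa=s(K,z)$ and $t=1/(2\kappa)$. Since $\kappa te-x=\frac12((1-t^2)b-t^2a)$, we obtain
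$$a,b\in A\ \Longrightarrow\ b+\tfrac{t^2}{1-2t^2}(b-a)\in A.$$
By iteration, the convex set $A$ contains the line through any two of its points. It has interior in the hyperplane $\langle\cdot,z\rangle=1$ of $\operatorname{span}E$, so it is that hyperplane. This proves the first claim and (i). Item (ii) follows because $E$ is pointed. ∎

By (i), the restriction of $z$ spans an extreme ray of the dual of $E$, taken in $\operatorname{span}E$. The case $E=K$ shows why only extreme $z$ appear in (1).

**Proposition 6.** *If $C=K^*$ is a ROG hyperbolicity cone, then $s(K)=1$.*

*Proof.* Let $z\in X(C)$, $H=K\cap z^\perp$ and $e\in\operatorname{int}K$. By scaling, it suffices to consider $0\le x\le e$ with $\langle e,z\rangle=1$ and $\langle x,z\rangle=t^2$, and to prove $\operatorname{dist}_e(x,H)\le t$. The cases $t=0,1$ are clear, so let $0<t<1$.

Suppose the distance exceeds $t$. Separation gives $w\in H^*=\operatorname{cl}(C+\mathbb Rz)$ with
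$$\langle x,w\rangle+t\max_{-e\le u\le e}\langle u,w\rangle<0.$$
We may take $w\in c+\mathbb Rz$ with $c\in\operatorname{int}C$. By conic duality, the maximum equals $\langle e,a+b\rangle$ for some $a,b\in C$ with $w=a-b$. Thus
$$\langle te+x,a\rangle+\langle te-x,b\rangle<0.\tag2$$

Apply Theorem 1 to $U=\operatorname{span}\{a,b,z\}$, which contains $c$. Since $z$ has rank one, $M(z)=\zeta\zeta^\top$. Since $M(c)=I$, semidefinite duality gives $S,T\succeq0$ such that, on $U$,
$$\langle x,\cdot\rangle=\operatorname{tr}(SM(\cdot)),\qquad\langle e-x,\cdot\rangle=\operatorname{tr}(TM(\cdot)).$$
Write $[u]=uu^\top$, and put $u=S\zeta/t^2$ and $u'=T\zeta/(1-t^2)$. By Cauchy–Schwarz, the matrices $S_0=S-t^2[u]$ and $T_0=T-(1-t^2)[u']$ are positive semidefinite. Moreover $S_0\zeta=0$ and $(u-u')^\top\zeta=0$. Therefore
$$N=S_0+t^2(1-t^2)[u-u']$$
is positive semidefinite, with $N\zeta=0$. Expanding gives
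$$\begin{aligned}t(S+T)+S-N&=t(S_0+T_0)+t(1+t)\,[tu+(1-t)u']\succeq0,\\ t(S+T)-S+N&=t(S_0+T_0)+t(1-t)\,[(1+t)u'-tu]\succeq0.\end{aligned}$$
So the left side of (2) is at least $\operatorname{tr}(NM(a-b))=\operatorname{tr}(NM(c))\ge0$, a contradiction. ∎

## 4 From the error bound to a polynomial

The exact value of the constant enters through the next lemma.

**Lemma 7.** *In the setting of Lemma 5, suppose $s(K,z)=1$. Let $\pi:\operatorname{span}E\to\operatorname{span}E/\operatorname{span}H$ be the quotient map, and let $A$ be the hyperplane $z=1$ in the quotient. Suppose that*
$$E\cap\pi^{-1}(a)=\xi(a)+H\qquad(a\in A)\tag3$$
*for some map $\xi$. Then $\xi$ is polynomial of degree at most two. In particular, if $H$ is a ray, then $E$ is a Lorentz cone.*

*Proof.* By (3), $\langle\xi(\cdot),y\rangle$ is convex for every $y\in K^*$, so $\xi$ is continuous. Let $\xi_i=\xi(a+iu)$ for $i=0,1,2,3$. Lemma 4, applied to $\xi_3,\xi_1$ with $t=1/2$, and (3) give $h\in H$ with
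$$\tfrac38\xi_1+\tfrac38\xi_3-h\in\tfrac34\xi_2+H,\qquad\tfrac38\xi_1-\tfrac18\xi_3+h\in\tfrac14\xi_0+H.$$
Adding, we get $\xi_3-3\xi_2+3\xi_1-\xi_0\in H$. Reversing the order of the four points changes the sign of this vector, so it is zero. All third derivatives of every mollification of $\xi$ therefore vanish. Hence $\xi$ is polynomial of degree at most two.

If $H=\mathbb R_+v$, each fibre in (3) is a closed half-line, by Lemma 5 and pointedness. So (3) holds, and
$$\xi(a+u)=\xi(a)+\ell(u)+q(u)v$$
with $\ell$ linear and $q$ a nonnegative quadratic form. Since $E$ contains no line, $q$ is positive definite. Thus $E=\{\tau\xi(a)+\ell(u)+hv:\tau,h\ge0,\ \tau h\ge q(u)\}$. ∎

**Definition 8.** A *rank-one pair* $(C,p)$ consists of a proper cone $C$ and a real form $p$ such that $p>0$ on $\operatorname{int}C$, $p=0$ on $\partial C$, and $\partial_z^2p=0$ for all $z\in X(C)$.

We obtain such a pair by gluing the quadratic forms of Lorentz faces along a matroid. The gluing is in the spirit of Maurer's homotopy theorem [20].

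**Proposition 9.** *If $s(K)=1$, then $(K^*,p)$ is a rank-one pair for some $p$.*

*Proof.* Put $X=X(K^*)$. For finite $S\subseteq X$, let $E_S=K\cap S^\perp$. Say that $z\in X$ *depends on* $S$ if it vanishes on $E_S$.

Suppose $z'$ depends on $S\cup\{z\}$ but not on $S$. By Lemma 5(i), $z'$ is a positive multiple of $z$ on $E_S$, so $z$ depends on $S\cup\{z'\}$. We thus have a matroid on $X$, of some rank $r\le n$. A set $S$ is spanning exactly when $E_S=\{0\}$. By Lemma 5(ii), $E_S$ is a ray if $S$ has corank one.

*Claim. If $S$ has corank $m\ge1$, there is a symmetric $m$-linear form $D_S$ whose value at $(z_1,\dots,z_m)\in X^m$ is positive if $S\cup\{z_1,\dots,z_m\}$ is spanning, and zero otherwise. It is unique up to a positive factor.*

Any such form satisfies
$$D_S[z_1,\dots,z_{m-1}]\in E_{S\cup\{z_1,\dots,z_{m-1}\}}\qquad(z_i\in X).\tag4$$
When this vector is nonzero, the face containing it is a ray. So the ratio of two such forms is unchanged by a basis exchange, which proves uniqueness.

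We prove existence by induction. For $m=1$, take a generator of $E_S$. For $m=2$, Lemma 7 shows that $E_S$ is a Lorentz cone. Each element of $X$ restricts to zero or to an extreme vector of the dual Lorentz cone. The Lorentz bilinear form of that dual is nonnegative on pairs of extreme vectors, and vanishes only on proportional pairs. Its pullback serves as $D_S$.

Now let $m\ge3$. Among the elements of $X$ not depending on $S$, choose a set $R$ of representatives for proportionality on $E_S$. For $a\in R$, choose $D_a=D_{S\cup\{a\}}$. By uniqueness, for distinct $a,b\in R$,
$$D_a[b]=c(a,b)D_b[a]$$
with $c(a,b)>0$ and $c(b,a)=c(a,b)^{-1}$.

If $a,b,a'$ are independent over $S$, comparing $D_a[b,a']$, $D_b[a,a']$ and $D_{a'}[a,b]$ gives
$$c(a,b)\,c(b,a')=c(a,a').$$
If they are distinct but dependent over $S$, choose $u\in R$ that does not depend on $S\cup\{a,b,a'\}$. This is possible since $m\ge3$. The identities for the three triples containing $u$ then give the same identity. Fix $a_0\in R$ and multiply each $D_b$, $b\neq a_0$, by $c(a_0,b)$. After this rescaling, $D_a[b]=D_b[a]$ for all $a,b\in R$.

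Define $D_S(z_1,\dots,z_m)=\lambda D_a(z_2,\dots,z_m)$ on $X^m$, where $z_1=\lambda a$ on $E_S$ with $a\in R$ and $\lambda\ge0$. By (4), this depends on $z_2$ only through its restriction to $E_S$. Hence it is symmetric. In its last variable, and so in each variable, it is the restriction of a linear function. Expanding in a vector space basis drawn from $X$ extends it to a multilinear form. This proves the claim.

Let $p(y)=D_\emptyset(y,\dots,y)$. For $z\in X$, the form $D_\emptyset$ vanishes when two arguments equal $z$, so $\partial_z^2p=0$. Write $y\in K^*$ as the sum of a finite set $S\subseteq X$. Then $p(y)\ge0$, with strict inequality exactly when $S$ is spanning. This means $K\cap y^\perp=\{0\}$, that is, $y\in\operatorname{int}K^*$. ∎

## 5 Hyperbolicity

In this section $(C,p)$ is any rank-one pair, $r=\deg p$ and $X=X(C)$. Let $D$ be the symmetric $r$-linear form with $D(y,\dots,y)=p(y)$. Then $\operatorname{int}C$ is a component of $\{p\ne0\}$, so $C$ and $X$ are semialgebraic. If $r=1$, then $C$ is a half-line. We assume $r\ge2$ except in Lemma 12. Note that $D[z,z]=0$ for $z\in X$.

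The aim is to show that $\nabla p(y)\in\pm C^*$ at generic real zeros $y$, including those far from $C$. For Hankel matrices, such a zero is a combination of real and complex conjugate rank-one matrices. Field automorphisms will let us imitate this decomposition in general.

### 5.1 The boundary and the extreme rays

**Lemma 10.** *Let $k$ contain the coefficients of $p$.*

*(i) $D\ge0$ on $C^r$. The $r$-tuples in $X$ on which $D$ is nonzero are the bases of a matroid.*

*(ii) Every component of the complex hypersurface $\{p=0\}$ has $k$-generic points on $\partial C$. The $k$-generic zeros in $\partial C$ are dense in $\partial C$.*

*(iii) If $I\in X^{r-2}$ and $Q=D[I]$ has rank at least three, then $X+\operatorname{rad}Q$ is Zariski dense in the quadric $\{w:Q(w,w)=0\}$.*

*Proof.* (i) For $z_i\in X$ we have $p(z_1+\dots+z_r)=r!\,D(z_1,\dots,z_r)$. So this value is nonnegative, and it is positive exactly when the sum is interior. Let $B,B'$ be two tuples with positive value, and let $b\in B\setminus B'$. The nonzero functional $D[B\setminus b]\in C^*$ is positive at the sum of $B'$. It is therefore positive at some $b'\in B'$, necessarily outside $B$. This is the exchange axiom.

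(ii) For $d\in\operatorname{int}C$ and $z\in X$, the half-line $d-\mathbb R_+z$ leaves $C$ at some point $y$. Since $p$ is affine on this line, $y$ is its only zero there and $\nabla p(y)\ne0$. Near $y$, the set $\partial C$ thus coincides with the smooth real hypersurface $\{p=0\}$.

These exit points are dense in $\partial C$. Indeed, given a boundary point, choose a supporting functional there and $z\in X$ on which it is positive, and let $d$ tend to the point. The second assertion now follows from (G2).

Let $g$ be a complex irreducible factor of $p$ and fix $d\in\operatorname{int}C$. By Euler's identity, $\partial_zg(d)\neq0$ for some $z\in X$. Then $g$ has a zero on $d+\mathbb Cz$, which must be the exit point. The other factors do not vanish there, so an open piece of $\partial C$ lies in $\{g=0\}$. Apply (G2).

(iii) By (i), $Q(w,w)>0$ on $\operatorname{int}C$. Let $\Omega$ be the component of $\{w:Q(w,w)>0\}$ containing $\operatorname{int}C$. Let $c\in\operatorname{rad}Q$ be the sum of the entries of $I$. As $t\to\infty$, the function $t^{2-r}p(w+tc)$ converges locally uniformly to a positive multiple of $Q(w,w)$.

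Hence any compact path in $\Omega$ starting in $\operatorname{int}C$ lies in $\operatorname{int}C$ after translation by $tc$, for large $t$. It follows that $\Omega=\operatorname{int}C+\operatorname{rad}Q$. In particular $\Omega$ is convex, so $Q$ has exactly one positive eigenvalue.

Modulo $\operatorname{rad}Q$, the closure of $\Omega$ is therefore a Lorentz cone, and the image of $X$ generates it as a closed convex cone. That image lies in its boundary and is dense there by Milman's theorem. This boundary is Zariski dense in the irreducible quadric. ∎

**Lemma 11.** *Let $k$ contain the coefficients of $p$. Let $y\in\partial C$ be a $k$-generic zero, $F$ its minimal face and $v=D[y^{r-1}]$. Then $v\neq0$ and*
$$\operatorname{span}F=\{w:D[y^{r-2},w]\in\mathbb Rv\}.\tag5$$
*On this subspace $D[w^{r-1}]=p_F(w)v$ for a form $p_F$, and $(F,p_F)$ is a rank-one pair in $\operatorname{span}F$.*

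*Proof.* We first recall the classical proof that generic Gauss fibres are linear. By genericity and the proof of Lemma 10(ii), $v\ne0$. Near $y$, the Gauss map $w\mapsto\mathbb R\,D[w^{r-1}]$ of $\partial C$ has constant rank. The kernel of its differential at $y$ is the right side $L$ of (5). The cone over its local image has a tangent space $T$ at $v$ of dimension $n-\dim L$.

Let $w(t)$ be a curve in $\partial C$ with normals $v(t)$, where $v(0)=v$. Differentiating $\langle v(t),w(t)\rangle=0$ gives $\langle\dot v(0),w(0)\rangle=0$. So the local fibre through $y$ lies in $T^\perp$. It has the same dimension as $T^\perp$, so it is open in $T^\perp$, and $T^\perp=L$.

A neighbourhood of $y$ in $L$ thus lies in $C$, whence $L\subseteq\operatorname{span}F$. Conversely, $v$ supports $C$ along $F$, so points of $F$ near $y$ belong to the fibre. This proves (5). The relation $D[w^{r-1}]\in\mathbb Rv$ holds near $y$ in $L$, hence on all of $L$.

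Choose $x\in X$ with $\langle v,x\rangle=1$. For $w\in L$,
$$p_F(w)=D(w^{r-1},x),\qquad p(w+\delta x)=r\delta\,p_F(w).$$
The first formula shows that $p_F$ is affine along $X(F)\subseteq X$. With Lemma 10(i), it also shows that $p_F$ is nonnegative on $F$ and positive on $\operatorname{ri}F$.

Finally, let $w\in F$ with $p_F(w)>0$. Take a connected neighbourhood $N$ of $w$ in $L$ on which $p_F>0$. Then $p>0$ on the connected set $N+(0,\infty)x$, which meets $C$. This set lies in $C$, so $N\subseteq F$ and $w\in\operatorname{ri}F$. ∎

The next lemma says that $\operatorname{Zar}X$ is determined by $p$ through field operations alone.

**Lemma 12.** *Let $(C,p)$ and $(C',p')$ be rank-one pairs and let $\sigma\in\operatorname{Aut}(\mathbb C)$. Let $\Phi$ be a $\sigma$-semilinear bijection between the complexified ambient spaces, with $p'(\Phi w)=c\,\sigma(p(w))$ for a constant $c\ne0$. Then $\Phi(\operatorname{Zar}X(C))=\operatorname{Zar}X(C')$.*

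*Proof.* We use induction on the degree. In degree one, both Zariski closures are the whole one-dimensional space.

In higher degree, choose real coordinates and a field $k$ with $\sigma(k)=k$, over which $p$, $p'$, the matrix of $\Phi$ and $\operatorname{Zar}X(C')$ are defined. Let $y\in\partial C$ be a $k$-generic zero, with minimal face $F$. Then $\Phi y$ is a $k$-generic zero of $p'$. By Lemma 10(ii) and (G1), some $\rho\in\operatorname{Aut}(\mathbb C/k)$ sends it to a $k$-generic zero $y'\in\partial C'$. Let $F'$ be the minimal face of $y'$.

By the formulas in Lemma 11, $\rho\Phi$ maps the complex span of $F$ onto that of $F'$. Its restriction satisfies the hypothesis of the present lemma for $(F,p_F)$ and $(F',p'_{F'})$. By induction, $\rho\Phi(X(F))\subseteq\operatorname{Zar}X(C')$. Since $\rho$ preserves this variety,
$$X(F)\subseteq\Phi^{-1}(\operatorname{Zar}X(C')).$$

The right side is algebraic, hence closed in the usual topology. As $y$ varies, the sets $X(F)$ generate $C$ as a closed convex cone, by Lemma 10(ii). By Milman's theorem, the right side contains $X(C)$. This gives one inclusion, and the other follows by symmetry. ∎

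### 5.2 Positivity at complex points

Fix a decomposition of $X$ into finitely many cells. Fix a field $k$ over which $p$ and the Zariski closures of these cells are defined.

A tuple $Z$ of $j$ complex vectors is *admissible* if $Z=\sigma(I)$ for some $I\in X^j$ and $\sigma\in\operatorname{Aut}(\mathbb C/k)$. It is *positive* if, in addition, $D[Z]\ne0$ and a nonzero complex multiple of $D[Z]$ is nonnegative on $X^{r-j}$. This multiple is a real form, because $X$ spans the space.

We will use the following observation:
$$\text{if $Z$ is admissible, then $(Z,J)$ is admissible for a dense set of }J\in X^l.\tag6$$
To see this, let $S$ be a product of $l$ cells, and let $k_1$ be the algebraic closure of $k(I)$. Take $J\in S$ that is $\sigma(k_1)$-generic in $\operatorname{Zar}S$; such $J$ are dense in $S$. Then $\sigma^{-1}J$ is $k_1$-generic in $\operatorname{Zar}S$. By (G1) and (G2), it equals $\rho J'$ for some $J'\in S$ and $\rho\in\operatorname{Aut}(\mathbb C/k_1)$. So $(Z,J)=\sigma\rho(I,J')$.

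The signature condition in the next proof is the one that underlies Lorentzian polynomials [6].

**Lemma 13.** *Let $Z$ be a positive tuple of length $j\le r-2$. Suppose that $(Z,z,\bar z)$ is admissible and $D[Z,z]\ne0$. If $D[Z,z,\bar z]\neq0$, then $(Z,z,\bar z)$ is positive. Otherwise $(Z,z)$ is positive.*

*Proof.* Let $q$ be a nonzero multiple of $D[Z]$ that is nonnegative on $X^m$, where $m=r-j$.

*Step 1. For $J\in X^{m-2}$, the real form $Q=q[J]$ has at most one positive eigenvalue.*

By (6) and continuity, we may assume that $(Z,J)=\sigma(I)$ is admissible. Suppose $Q$ has at least two positive eigenvalues. It cannot be positive semidefinite, since $Q(x,x)=0$ on the spanning set $X$. So $Q$, and hence $Q_0=D[I]$, has rank at least three.

By Lemma 10(iii) and irreducibility, there is a cell $S$ of $X$ such that $S+\operatorname{rad}Q_0$ is Zariski dense in the quadric of $Q_0$. The automorphism $\sigma$ preserves $\operatorname{Zar}S$. It carries the complex radical and quadric of $Q_0$ to those of $Q$. Therefore $S+\operatorname{rad}Q$ is Zariski dense in the quadric of $Q$.

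Being semialgebraic, $S+\operatorname{rad}Q$ contains a neighbourhood, in the real quadric, of some $w\notin\operatorname{rad}Q$. The form $Q$ is nonnegative on pairs from this neighbourhood, since it is nonnegative on $X\times X$.

Choose an isotropic $w'$ with $Q(w,w')=1$. By our supposition, there is $u$ that is $Q$-orthogonal to $w,w'$, with $Q(u,u)=1$. The vectors
$$w_t=w+tu-\tfrac12t^2w'$$
are isotropic and tend to $w$, but $Q(w,w_t)=-t^2/2$. This is a contradiction.

*Step 2. The case $D[Z,z,\bar z]\ne0$.*

Write $z=a+ib$ with $a,b$ real. Admissibility gives $D[z,z]=0$. So every $Q$ from Step 1 satisfies $Q(a,a)=Q(b,b)$ and $Q(a,b)=0$. By Step 1,
$$Q(z,\bar z)=2Q(a,a)\le0.$$
Thus $-q[z,\bar z]$ is nonnegative on $X^{m-2}$.

*Step 3. The case $D[Z,z,\bar z]=0$.*

Now every $Q$ from Step 1 vanishes on $\operatorname{span}\{a,b\}$. Suppose $Q\ne0$. Then $Q(d,d)>0$ for all $d\in\operatorname{int}C$. By Step 1, a real isotropic vector that is $Q$-orthogonal to such a $d$ lies in $\operatorname{rad}Q$.

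Fix $d$, and choose a unit complex number $\lambda$ with $Q(\lambda z,d)$ real. Then $\operatorname{Im}(\lambda z)\in\operatorname{rad}Q$. Hence $Q(\lambda z,\cdot)$ is real, and it is either zero or without zeros on $\operatorname{int}C$. In both cases its sign is constant on $C$.

So the nonzero values of $q[z]$ at two tuples of $X^{m-1}$ that differ in one entry have the same argument. Let $J,J'\in X^{m-1}$ give nonzero values, with $(Z,z,J,J')$ admissible. Field automorphisms preserve nonvanishing. By Lemma 10(i), we can therefore pass from $J$ to $J'$ by exchanging one entry at a time, keeping the value nonzero. Their values thus have the same argument. By (6) and continuity, all nonzero values of $q[z]$ on $X^{m-1}$ have the same argument. ∎

### 5.3 The characterization

**Theorem 14.** *If $(C,p)$ is a rank-one pair, then $p$ is hyperbolic and $C$ is its hyperbolicity cone.*

*Proof.* The case $r=1$ is clear. For $r\ge2$, we first show that
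$$\nabla p(y)\in C^*\cup(-C^*)\quad\text{for every real $k$-generic zero }y.\tag7$$

By Lemma 10(ii) and (G1), there are a $k$-generic zero $y_0\in\partial C$ and $\sigma\in\operatorname{Aut}(\mathbb C/k)$ with $\sigma y_0=y$. Let $F$ be the minimal face of $y_0$. We maintain such a $\sigma$, together with a tuple $I\in X(F)^j$ for which $\sigma(I)$ is positive. We start with the empty tuple.

Suppose $j<r-1$. Since $D[y_0^{r-1}]\ne0$, the set $X(F)$ contains $r-1$ independent elements of the matroid. By augmentation, there is an irreducible component $W$ of $\operatorname{Zar}X(F)$ on which $x\mapsto D[I,x]$ is not identically zero.

The automorphism $\tau:\alpha\mapsto\sigma^{-1}(\overline{\sigma\alpha})$ fixes $y_0$ and the coefficients of $p$. By Lemma 11, it preserves the complex span of $F$ and commutes with $p_F$. By Lemma 12, it preserves $\operatorname{Zar}X(F)$. Hence $\overline{\sigma W}=\sigma W'$ for some component $W'$ of $\operatorname{Zar}X(F)$.

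Choose $k_1\supseteq k$ over which $y_0,I,W,W'$ are defined. By (G3), choose $z$ such that $(z,\bar z)$ is $\sigma(k_1)$-generic in $\sigma W\times\sigma W'$. By (G2), choose $(x,x')\in X(F)^2$ that is $k_1$-generic in $W\times W'$. By (G1), there is $\rho\in\operatorname{Aut}(\mathbb C/k_1)$ with $\sigma\rho(x,x')=(z,\bar z)$. Replace $\sigma$ by $\sigma\rho$. This changes neither $\sigma y_0$ nor $\sigma(I)$.

By genericity, $D[I,x]\neq0$. Lemma 13 now shows that $\sigma(I,x)$ or $\sigma(I,x,x')$ is positive, and we extend $I$ accordingly. The length cannot reach $r$, because $D$ vanishes on $(\operatorname{span}F)^r$.

We end with $j=r-1$. By Lemma 11, $D[I]$ is a nonzero multiple of $D[y_0^{r-1}]$. Applying $\sigma$, we find that $D[\sigma(I)]$ is a nonzero multiple of the real vector $D[y^{r-1}]$. Positivity of $\sigma(I)$ gives (7).

For $z,z'\in X$, put
$$\Delta=\partial_zp\,\partial_{z'}p-p\,\partial_z\partial_{z'}p.$$
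Since $\partial_z^2p=0$, we have $\partial_z\Delta=0$. Let $w$ be real, with coordinates algebraically independent over $k(z)$. The polynomial $\partial_zp$ is nonzero, so it does not vanish at $w$. Thus
$$y=w-\frac{p(w)}{\partial_zp(w)}\,z$$
is a real zero of transcendence degree $n-1$ over $k$. By (7),
$$\Delta(w)=\Delta(y)=\partial_zp(y)\,\partial_{z'}p(y)\ge0.$$
By continuity, $\Delta\ge0$ on $\mathbb R^n$.

Choose a vector space basis $z_1,\dots,z_n$ in $X$, and let $d=\sum z_i\in\operatorname{int}C$. By Theorem 2, $p(\sum t_iz_i)\ne0$ whenever all $\operatorname{Im}t_i>0$. Hence $p(w+td)\neq0$ for real $w$ and nonreal $t$, so $p$ is hyperbolic with respect to $d$. The component of $\{p\ne0\}$ containing $d$ is $\operatorname{int}C$. ∎

Propositions 6 and 9 and Theorem 14 together give the main result.

**Theorem 15 (Cones with the sharp square-root bound).** *For a proper cone $K$, the following are equivalent.*

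*(i) $s(K)=1$, that is, (1) holds.*

*(ii) Some form is positive on $\operatorname{int}K^*$, zero on $\partial K^*$, and affine along every extreme ray of $K^*$.*

*(iii) $K^*$ is a rank-one generated hyperbolicity cone.*

**Example 16.** The following cones have $s(K)=1$.

- Symmetric cones. The Jordan determinant is hyperbolic, and primitive idempotents have rank one [8].
- Cones of positive semidefinite completable matrices with a chordal pattern. Their duals are generated by rank-one matrices [1].
- The cone of nonnegative univariate polynomials of degree at most $2m$. Its dual is the cone of positive semidefinite Hankel matrices, which is generated by rank-one matrices [11].

In the last example, the ray of $x^{2m}$ is extreme but not exposed when $m\ge2$. So this cone is not amenable, by [19, Proposition 13].

On the other hand, $s(K)>1$ whenever $K$ is not semialgebraic, as for the exponential cone. By Lemma 7, the same holds for every strictly convex cone of dimension at least three that is not a Lorentz cone.

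## 6 Symmetric cones and amenability

The two facts about symmetric cones used for the error bounds in [19] are amenability and the square-root bound. Their versions with constants independent of $e$ characterize these cones.

**Theorem 17.** *$K$ is symmetric for some inner product if and only if $s(K)=1$ and there is $\kappa$ such that*
$$\operatorname{dist}_e(x,F)\le\kappa\operatorname{dist}_e(x,K)\tag8$$
*for all faces $F$, all $x\in\operatorname{span}F$ and all $e\in\operatorname{int}K$. In that case (8) holds with $\kappa=1$.*

*Proof.* Let $K$ be symmetric. Then $s(K)=1$ by Example 16. For (8), homogeneity lets us take $e$ to be the Jordan identity. Let $c$ be the idempotent associated with $F$, and let $\epsilon=\operatorname{dist}_e(x,K)$. The Peirce projection onto $\operatorname{span}F$ maps $K$ onto $F$ [19, Proposition 33], and it maps $x+\epsilon e$ to $x+\epsilon c$. Since $\|c\|_e\le1$, we get (8) with $\kappa=1$.

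For the converse, let $z\in X(K^*)$ and $H=K\cap z^\perp$. We first verify (3) with $E=K$. Each fibre is nonempty by Lemma 5. Let $\xi(a)$ minimize a functional from $\operatorname{int}K^*$ over the fibre. The minimal face of $\xi(a)$ meets $H$ only at zero, since otherwise we could subtract an element of $H$. By Lemma 5(ii), this face is a ray.

Suppose $x\in\operatorname{span}H$ and $\xi(a)+x\in K$. Apply (8) to $H$ with $e=\xi(a)+\delta d$, where $d\in\operatorname{int}K$, and let $\delta\downarrow0$. We obtain $h\in H$ with
$$-\kappa\xi(a)\le x-h\le\kappa\xi(a).$$
Then $x-h\in\mathbb R\xi(a)\cap z^\perp=\{0\}$. So $x\in H$, and (3) holds.

Fix $e\in\operatorname{int}K$. By (3), we can write $e=v+h$ uniquely, with $v$ a positive multiple of some $\xi(a)$ and $h\in H$. Moreover $h\in\operatorname{ri}H$, because $e$ is interior. By Lemma 7,
$$\xi(a+u)=\xi(a)+\ell(u)+q(u),$$
where $\ell$ is linear, $\pi\ell(u)=u$, and $q$ is quadratic with values in $\operatorname{span}H$. Thus
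$$\mathbb R^n=\mathbb Rv\oplus\operatorname{im}\ell\oplus\operatorname{span}H.$$
For $t\ne0$, let $g_t$ act on these summands by $t^2,t,1$. For $h'\in H$, it sends $\xi(a+u)+h'$ to $t^2\xi(a+u/t)+h'$. So $g_t$ is an automorphism of $K$.

We finish with the characteristic function $\varphi(x)=\int_{K^*}\exp(-\langle x,y\rangle)\,dy$. It satisfies $\varphi(gx)=\varphi(x)/|\det g|$ for automorphisms $g$, and $B=\nabla^2\log\varphi(e)$ is an inner product [8, Chapter I].

Since $g_{-1}$ fixes $e$, it preserves $B$. Hence $v$ is $B$-orthogonal to $\operatorname{im}\ell$. For $h'\in\operatorname{ri}H$, the difference $\log\varphi(t^2v+h')-\log\varphi(v+h')$ does not depend on $h'$. Hence $v$ is also $B$-orthogonal to $\operatorname{span}H$. It follows that $B(v,\cdot)$ is a positive multiple of $z$.

As $z$ varies, the extreme vectors $v=v_z$ therefore generate the $B$-dual of $K$. Every extreme ray $\mathbb R_+v_0$ of $K$ occurs in this way: choose $\lambda>0$ with $e-\lambda v_0\in\partial K$, and then $z\in X(K^*)$ vanishing at that point. So $K$ is self-dual for $B$.

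Finally, $g_te=t^2v+h$, so each $v_z$ is tangent to the orbit of $e$ under the automorphism group. These vectors span the space, so the orbit is open. This holds for every $e$, and $\operatorname{int}K$ is connected. Thus $K$ is homogeneous. ∎

**Corollary 18.** *There is a projectionally exposed, hence amenable, cone with no Euclidean amenability constant common to all its faces.*

*Proof.* Let $K$ be the dual of the Vinberg cone $\{Y\in\mathcal S^3_+:Y_{23}=0\}$, taken in its five-dimensional span. It is homogeneous and not symmetric [24]. It is projectionally exposed, because all homogeneous cones are [9]. The pattern is chordal, so $s(K)=1$.

A common Euclidean constant would give (8) for one $e$, by equivalence of norms. Homogeneity would then give it for all $e$, contradicting Theorem 17. ∎

## 7 Conclusion and open problems

The sharp square-root bound, required at every interior point, forces the dual cone to be a hyperbolicity cone generated in rank one. Adding uniform amenability leaves exactly the symmetric cones. We do not know the answers to the following questions.

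1. *Which cones have $s(K)<\infty$?* Lemma 5 still applies, so the extreme rays of $K^*$ still form a matroid. The proof of Lemma 7, however, needs the constant to be one.
2. *Is Theorem 15 quantitatively stable?* One would like to bound, in terms of $s(K)-1$, the distance from $K$ to the duals of ROG hyperbolicity cones.
3. *Can the last condition of Theorem 17 be weakened?* It may be enough to assume (8) for a single $e$, which is the notion of universal constant in [19, Remark 10].
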